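# Limits of Approximation for Participatory Budgeting with Project Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the sum of the utilities can be approximated in Participatory Budgeting when project interactions are inferred from the ballots by the Möbius utility function of Durand and Pascual. They proved that this problem is NP-hard, and found a greedy rule to be almost optimal on real instances. We consider unit costs, a budget $l$, and interactions among at most $k$ projects, for fixed $k$. For $k=2$ and knapsack voting, we rule out the ratio $l^{1/6-\varepsilon}$ under the planted sparse vector conjecture, and the ratio $l^{1/8-\varepsilon}$ under the planted clique conjecture. In the same setting we give a randomized algorithm of ratio $\tilde O(l^{1/5})$. Its ratio would become $l^{1/6+\varepsilon}$, matching our lower bound, if Sparse PCA in dimension $n$ had an $n^{1/4+\varepsilon}$-approximation. Two separations follow. For $k\ge3$, the first conjecture rules out $l^{1/4-\varepsilon}$. For $k=2$ and unrestricted approval ballots, the second conjecture implies that the best exponent is exactly $1/2$.

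**Keywords:** Computational social choice, Participatory Budgeting, Hardness of approximation

## 1 Introduction

In participatory budgeting, a community votes on which projects to pay for out of a common budget $l$. Under *approval voting*, a ballot is any set of projects. Under *knapsack voting* (Goel et al., 2019), the ballot must itself fit in the budget. When costs are equal and utilities are additive, funding the most popular projects maximizes the sum of the utilities. This fails once projects complement or replace one another.

Durand and Pascual (2024) proposed to read such interactions off the ballots. Their utility function $u_M$ rewards a set of projects that is chosen together more often than independence predicts, and penalizes a set that is chosen together less often. We ask what an efficient algorithm can guarantee for this function.

### 1.1 Related work

**Project interactions.** Jain et al. (2020) take the interaction structure as an input. Goyal et al. (2023) let the voters report interactions, and Yuan and Tang (2024) study distortion with submodular utilities.

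Durand and Pascual (2024) show that the minimum and the product of the utilities cannot be approximated. For the sum they prove NP-hardness, even with unit costs. They give an exact exponential algorithm, which they speed up by limiting interactions to $k=2$ or $k=3$ projects. On real data, the optimum exceeds the value of the greedy bundle by only 0.28% on average. We know of no earlier approximation bound for their sum problem.

**Sparse quadratic maximization.** Sparse PCA asks for a sparse unit vector maximizing a positive semidefinite (PSD) quadratic form. Chan et al. (2016) give an $n^{1/3}$-approximation in dimension $n$. They ask whether the ideas behind the $n^{1/4+\varepsilon}$-approximation for Densest $k$-Subgraph (Bhaskara et al., 2010) can improve it. Reductions from planted clique to statistical versions of Sparse PCA are due to Berthet and Rigollet (2013) and Brennan and Bresler (2019), among others. Tang et al. (2026) obtain a gap close to the square root of the sparsity, for matrices that need not be PSD.

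### 1.2 Our approach to lower bounds

The greedy rule is easily defeated.

**Example 1.** Let $k=2$ and let $l$ be even. There are $l/2$ pairs of rival projects. Each voter approves one project in each pair, and these choices are uniform and pairwise independent across the electorate. One third of the voters also approve the same $l/2$ further projects. The greedy rule funds the $l$ rival projects, for an average utility of $l/2$. The further projects alone give $l/6+l(l-2)/54\ge l^2/54$, which is $l/27$ times more.

A bound for all algorithms meets two obstacles. First, the interactions are covariances, so we cannot choose them freely. Second, knapsack ballots force approval rates to be small when projects are numerous. The interactions then tend to vanish next to the additive part of the utility.

We encode each vector of a hard instance by many projects, and let each voter consider only a small $k$-wise independent sample of the projects. The sampling keeps the ballots within budget, and the copies restore the weight of the interactions. Our algorithm then limits how much any other reduction could achieve.

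### 1.3 Overview of our results

All our results concern unit costs and fixed $k$. The planted sparse vector (PSV) and planted clique (PC) conjectures are stated in Section 2.

- In Section 3 we rule out the ratio $l^{\gamma-\varepsilon}$ in the following cases.

| Ballots | Interactions | Conjecture | $\gamma$ |
|---|---|---|---|
| knapsack | $k=2$ | PSV | $1/6$ |
| knapsack | $k\ge3$ | PSV | $1/4$ |
| knapsack | $k\ge2$ | PC | $(k-1)/(4k)$ |
| approval | $k\ge2$ | PC | $1/2$ |

- In Section 4 we give algorithms for $k=2$. The ratio is $O(\sqrt l)$ for approval voting and, with randomization, $\tilde O(l^{1/5})$ for knapsack voting. We also show that the exponent $1/6$ cannot be raised without excluding, for some $\varepsilon>0$, an $n^{1/4+\varepsilon}$-approximation for Sparse PCA.

## 2 Preliminaries

A *budgeting scenario* has $n$ projects of cost 1, a budget $l$, and an explicit list of ballots $A_1,\dots,A_v$. A *bundle* is a set of at most $l$ projects. Knapsack voting means that $|A_i|\le l$ for all $i$. Let $r(C)$ be the fraction of voters who approve all the projects of $C$, and let $p_a=r(\{a\})$.

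**Utility function.** The $k$-additive version of $u_M$ is $u_M(S)=\sum_{C\subseteq S}m(C)$. Here $m(\{a\})=1$, and $m(C)=0$ if $C=\emptyset$ or $|C|>k$. For the other sets,
$$m(C)=\max\Big\{|C|\Big(r(C)-\prod_{a\in C}p_a\Big),\ \max_{a\in C}\Big(-\sum_{C'\subsetneq C,\ a\in C'}m(C')\Big)\Big\}.\tag{1}$$

**Aggregating criterion.** Problem PB-Max-$\sum$-$u_M$ asks for a bundle maximizing
$$F(B)=\frac1v\sum_{i}u_M(A_i\cap B)=\sum_{C\subseteq B}r(C)\,m(C).$$
An algorithm has *ratio* $R$ if it runs in polynomial time and, with probability at least $2/3$, returns at least $1/R$ times the optimum. Constants may depend on $k$, and $\tilde O$ hides powers of $\log l$.

**Hardness assumptions.** A *test* is a randomized polynomial-time algorithm that, for all large sizes, answers correctly with probability at least $2/3$ in both the null and the planted case.

*Conjecture PC.* For every $0<\eta<1/2$, no test distinguishes $G(n_0,1/2)$ from the same graph with a clique planted on $\lceil n_0^{1/2-\eta}\rceil$ random vertices.

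*Conjecture PSV.* Fix any $0<\eta<1/4$. Let $t$ be a power of two, and let $s$ be the largest power of two not exceeding $t^{3/4+\eta}$. In the null case, we observe independent standard Gaussian vectors $g_1,\dots,g_t\in\mathbb R^s$. To plant $y\in\mathbb R^t$, draw a uniform unit vector $\theta\in\mathbb R^s$ and replace the component of each $g_i$ along $\theta$ by $\sqrt t\,y_i\theta$. Call $y$ *admissible* if $\|y\|_2\le2$ and at least $s$ of its entries lie in $[1/(4\sqrt s),1/\sqrt s]$. Then no test works for all admissible $y$.

PSV is less established than PC. Normalized Bernoulli–Gaussian and Bernoulli–Rademacher vectors of density $8s/t$ are admissible with high probability. Mao and Wein (2021) show that low-degree tests fail when the density times the dimension $s$ is much larger than $\sqrt t$, as it is here. Lattice methods handle exactly discrete vectors (Zadik et al., 2022), but are not known to handle all admissible ones.

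**Matrices.** We write $M(S)=\sum_{a,b\in S}M_{ab}$ and call $M(S)/|S|$ the *density* of $S$. The *quotient* of a vector $z$ is $z^\top Mz/\|z\|_2^2$. A vector is *$j$-sparse* if it has at most $j$ nonzero entries, and $\circ$ is the entrywise product. If $M$ is PSD and $S$ is partitioned into $S_1,\dots,S_J$, then
$$M(S)\le J\textstyle\sum_jM(S_j).\tag{2}$$

Let **SP($\alpha$)** be the following statement: given a PSD matrix of order $n$ and an integer $j$, one can find in polynomial time a $j$-sparse vector whose quotient is within a factor $n^\alpha$ of the best such vector. We use three known results.

- **Fact 1** (Chan et al., 2016). SP($1/3$) holds.
- **Fact 2** (Alon and Naor, 2006). For any matrix $M$, one can find in polynomial time sets $I,J$ maximizing $|\mathbf 1_I^\top M\mathbf 1_J|$ up to a constant factor.
- **Fact 3** (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Chapter 12). Let $\varphi_1,\dots,\varphi_t$ be orthonormal functions on a probability space, with $|\varphi_i|\le1$. Draw $N\ge Cs\ln^4t$ independent points, where $C$ is an absolute constant. With probability $1-o(1)$ as $t\to\infty$, the empirical mean of $(\sum_iz_i\varphi_i)^2$ is at most $2\|z\|_2^2$ for all $s$-sparse $z$.

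## 3 Complexity

We first turn a gap between families of vectors into a gap between budgeting scenarios. We then obtain such families from each conjecture.

**Definition 1.** Let $s\le t$ be powers of two. Let $x_1,\dots,x_t\in[-1,1]^N$ have entries that are multiples of $1/t$, and put $\rho_{ij}=\langle x_i,x_j\rangle/N$. The family is *flat* if $\rho(S)\le2s$ whenever $|S|\le s$, and $\rho_{ij}^2\le1/s$ whenever $i\ne j$. It is *$R$-aligned* if $\rho(S)\ge Rs$ for some $S$ of size $s$.

**Lemma 1.** Fix $k\ge2$. Let $q$ and $l$ be powers of two such that
$$q\ge2^k,\qquad l\ge sq,\qquad l^{k-1}\ge s(2q)^{2k-1}.\tag{3}$$
Put $p=1/(2q)$ and $V=(lp^2)^k/s$. From a family one can build, in time polynomial in $t,N,l$, a scenario with budget $l$ and ballots of size at most $lt/(sq)$, such that:

- if the family is flat, every bundle has $F(B)=O(V)$;
- if it is $R$-aligned, some bundle has $F(B)\ge\big(R/(k-1)!-O(1)\big)V$.

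*Proof.* **Construction.** Create $l/s$ projects for each vector, so that $n=tl/s$. Write $x_a$ for the vector of project $a$, and extend $\rho$ to projects accordingly. Arrange the projects in $n/q$ rows and $q$ columns. Identify the rows with distinct elements of the field $\mathbb F$ of size $2qtn$, and fix a balanced map $\mathbb F\to[q]\times[2t]$.

There is one voter for each triple $(\omega,\sigma,h)$, where $\omega\in[N]$, $\sigma\in\{-1,1\}$, and $h$ is a polynomial of degree less than $k$ over $\mathbb F$. In each row, the value of $h$ gives a column and a number in $[2t]$. The voter approves the project $a$ in this row and column if the number is at most $t(1+\sigma x_a(\omega))$. She approves nothing else in the row, so her ballot has size at most $n/q$.

Let $\xi_a=\sigma x_a(\omega)$ for a random voter. The values of $h$ are uniform and $k$-wise independent. Hence, if $C$ consists of $j\le k$ projects in distinct rows,
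$$r(C)=p^j\,\mathbb E\prod_{a\in C}(1+\xi_a).$$
In particular $p_a=p$. If $C$ meets a row twice, then $r(C)=0$.

**The Möbius transforms.** The first term in (1) is at least $-kp^2$, and $1-k2^kp^2\ge0$. By induction on $|C|$, the maximum in (1) is therefore always attained by its first term.

**The value of a bundle.** For a tuple $(a_1,\dots,a_j)\in B^j$, put $e=\mathbb E\prod_i(1+\xi_{a_i})\in[0,2^k]$. At most $k^2ql^{j-1}$ tuples repeat a row, and $q/l\le1/s$. Thus
$$F(B)=p|B|+\sum_{j=2}^k\frac{(lp^2)^j}{(j-1)!}\big(\Psi_j\pm O(1/s)\big),\qquad\Psi_j=l^{-j}\sum_{B^j}(e^2-e).\tag{4}$$
By (3), we have $lp^2\ge1$ and $pl\le V$.

Let $\xi'$ be an independent copy of $\xi$, and put
$$b=\frac{|B|}l,\qquad X=\frac1l\sum_{a\in B}\xi_a,\qquad X'=\frac1l\sum_{a\in B}\xi'_a,\qquad Y=\frac1l\sum_{a\in B}\xi_a\xi'_a.$$
Then
$$\Psi_j=\mathbb E\big[(b+X+X'+Y)^j-(b+X)^j\big].$$
The variables $X,X',Y$ have mean zero and lie in $[-1,1]$. In the expansion, the constant terms cancel and the linear terms have mean zero. Hence $\Psi_j=O(\mathbb EX^2+\mathbb EY^2)$.

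**Flat families.** Let $z_i\in[0,1]$ be the fraction of the projects of $x_i$ that belong to $B$, so that $\sum_iz_i\le s$. The convex function $z^\top\rho z$ attains its maximum on this polytope at a $0/1$ vector. Therefore
$$\mathbb EX^2=\frac{z^\top\rho z}{s^2}\le\frac2s,\qquad\mathbb EY^2=\frac1{s^2}\sum_{i,i'}z_iz_{i'}\rho_{ii'}^2\le\frac2s,$$
and (4) gives $F(B)=O(V)$.

**Aligned families.** Let $B$ contain all $l$ projects of the aligned set. Since $e^2-e\ge e-1$ and $X$ is symmetric,
$$\Psi_j\ge\mathbb E(1+X)^j-1\ge\mathbb EX^2\ge R/s.$$
We conclude with (4). ∎

**Lemma 2.** A PSV instance can be turned in polynomial time into a family with the same $s,t$ and with $N=s$. With probability $1-o(1)$, it is flat in the null case, and $t/(25s\ln^2t)$-aligned if any admissible vector is planted.

*Proof.* Obtain $x_i$ from $g_i/\ln t$ by clipping each entry to $[-1,1]$ and rounding it to a multiple of $1/t$.

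In the null case, with high probability, no entry is clipped and $|\langle g_i,g_j\rangle|\le\sqrt s\ln t$ for all $i\ne j$. Then $|\rho_{ij}|\le1/(\sqrt s\ln t)+2/t\le1/\sqrt s$.

For a fixed $S$, the variable $\|\sum_{i\in S}g_i\|_2^2/|S|$ is $\chi^2_s$, so it exceeds $10s\ln t$ with probability at most $t^{-2s}$. A union bound covers all $S$ of size at most $s$. Rounding changes the norm of such a sum by at most $s^{3/2}/t\le\sqrt s$. Thus $\rho(S)\le2s$ for large $t$.

In the planted case, let $S$ be a set of $s$ entries witnessing admissibility. For $i\in S$ we have $\sqrt t\,y_i\le\sqrt{t/s}\le\sqrt s$. With high probability $\|\theta\|_\infty=O(\sqrt{\ln t/s})$, and none of these vectors is clipped. Then
$$\Big\langle\sum_{i\in S}x_i,\theta\Big\rangle\ge\frac{\sqrt{ts}}{4\ln t}-\sqrt s\ge\frac{\sqrt{ts}}{5\ln t},$$
so $\rho(S)\ge t/(25\ln^2t)$. ∎

The next construction multiplies signs of edges, a device used for planted clique by Frieze and Kannan (2008).

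**Lemma 3.** A PC instance can be turned in polynomial time into a family with $N=\Theta(n_0)$, $t=N^2$ and $s=\Theta(N^{1-2\eta})$. With probability $1-o(1)$, it is flat in the null case and $\Omega(N^{1/2-3\eta})$-aligned in the planted case.

*Proof.* Let $N$ and $c$ be the largest powers of two not exceeding $n_0/3$ and $n_0^{1/2-\eta}/12$ respectively. Put $s=c^2$. Fix disjoint vertex sets $I,J,\Omega$ of size $N$. Let $E_{i\omega}$ be $1$ if $i\omega$ is an edge and $-1$ otherwise. For $(i,j)\in I\times J$, define
$$x_{ij}=(E_{i\omega}E_{j\omega})_{\omega\in\Omega}.$$

In the null case, these are the values of $N^2$ distinct characters of the cube $\{-1,1\}^{I\cup J}$ at $N$ independent uniform points. Fact 3 gives the first condition of flatness. Each off-diagonal entry of $\rho$ is an average of $N$ independent uniform signs. Its square exceeds $1/s$ with probability at most $2e^{-N/(2s)}$, and a union bound gives the second condition.

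In the planted case, with high probability each of $I,J,\Omega$ contains $c$ vertices of the clique. This gives a set $S$ of $s$ vectors that all equal 1 on the same $c$ coordinates. Hence $\rho(S)\ge cs^2/N=(c^3/N)s$. ∎

**Proposition 1.** Consider any line of the table in Section 1.3, with $k$ fixed, and assume the conjecture named there. For every $\varepsilon>0$, PB-Max-$\sum$-$u_M$ with unit costs has no algorithm of ratio $O(l^{\gamma-\varepsilon})$.

*Proof.* Apply Lemma 1 to the family of Lemma 2 or 3, taking the smallest $l$ allowed by (3). For knapsack voting take $q=t/s$, so that ballots have size at most $l$. For approval voting take $q=2^k$. Up to logarithms and errors $O(\eta)$ in the exponents, the parameters are:

| Case | $s$ | $q$ | $R$ | $l$ |
|---|---|---|---|---|
| PSV, $k=2$ | $t^{3/4}$ | $t^{1/4}$ | $t^{1/4}$ | $t^{3/2}$ |
| PSV, $k\ge3$ | $t^{3/4}$ | $t^{1/4}$ | $t^{1/4}$ | $t$ |
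| PC, knapsack | $N$ | $N$ | $N^{1/2}$ | $N^{2k/(k-1)}$ |
| PC, approval | $N$ | $2^k$ | $N^{1/2}$ | $N$ |

For $\eta$ small enough, $R\ge l^{\gamma-\varepsilon/2}$ on large instances. Run the supposed algorithm twice and evaluate $F$ on its outputs, which takes polynomial time for fixed $k$. Answer "planted" if a value exceeds the bound of Lemma 1 for flat families. This is correct with probability at least $8/9-o(1)$ in each case, contradicting the conjecture. ∎

## 4 An approximation algorithm

In this section $k=2$. We assume $l\ge8$, since smaller budgets can be handled by enumeration.

### 4.1 The sum of the utilities as a quadratic form

Let $\Gamma_{ab}=r(\{a,b\})-p_ap_b$ be the covariance matrix of the ballots. Since $\Gamma_{ab}\ge-1/4$, equation (1) gives $m(\{a,b\})=2\Gamma_{ab}$ for $a\neq b$. Define
$$K_{ab}=\Gamma_{ab}^2,\qquad H_{ab}=p_ap_b\Gamma_{ab},\qquad Q=K+H.$$
These matrices are PSD by the Schur product theorem. With $w_a=p_a-Q_{aa}$, we have
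$$F(B)=\sum_{a\in B}w_a+Q(B).$$
Since $Q_{aa}=p_a^2(1-p_a)\le p_a/4$, we get $w_a\ge3p_a/4\ge3Q_{aa}$. Moreover, $w_a$ increases with $p_a$, so the greedy bundle maximizes the linear term.

For approval voting it suffices to adapt the column truncation of Chan et al. (2016).

**Proposition 2.** With unit costs, $k=2$ and arbitrary approval ballots, there is a deterministic algorithm of ratio $1+\sqrt{l/3}$.

*Proof.* For each $a$, let $S_a$ be a bundle maximizing $\sum_{b\in S_a}Q_{ab}$. Return the best of these bundles and the greedy one, and call its value ALG. For any bundle $B$, the linear term is at most ALG. By the Cauchy–Schwarz inequality,
$$Q(B)\le\sum_{a\in B}\sqrt{Q_{aa}\,Q(S_a)}\le\sqrt{l\cdot\mathrm{ALG}\sum_{a\in B}Q_{aa}}\le\sqrt{l/3}\;\mathrm{ALG}.\qquad∎$$

### 4.2 Finding dense sets of projects

We now assume knapsack voting, and SP($\alpha$) for some $\alpha\in[1/4,1/3]$. Put $\beta=\alpha/(1+2\alpha)\ge1/6$. We start with a standard level-set argument (see Bollobás and Nikiforov, 2004).

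**Lemma 4.** Given a PSD matrix $M$ and a $j$-sparse vector $z$ of quotient $\lambda$, one can find a subset of the support of $z$ of density at least $\lambda/(2+2\ln j)$.

*Proof.* Sort the positive entries of $z$ as $y_1\ge y_2\ge\cdots$, and sort the negative ones likewise by absolute value. Let $\mu$ be the largest density of a prefix of either list. The triangle inequality gives
$$\sqrt{y^\top My}\le\sum_i(y_i-y_{i+1})\sqrt{\mu i}\le\sqrt\mu\sum_i\frac{y_i}{\sqrt i}\le\sqrt{\mu(1+\ln j)}\,\|y\|_2.$$
The same bound holds for the negative part, and combining the two loses a factor 2. ∎

The next lemma replaces the dimension in SP($\alpha$) by the trace. Its proof combines Maurey's sampling argument with a union bound in the style of sample compression.

**Lemma 5.** Let $M$ be PSD, of order at most $2l^2$ and trace at most $T$, where $T\ge1$. Suppose that $M(B)\ge ClT^\alpha\log^4l$ for some $B$ with $|B|\le l$, where $C$ is a large constant. Then one can find in polynomial time, with probability at least $1/2$, a set of size at most $l$ and density greater than 1.

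*Proof.* Write $M_{ab}=\langle h_a,h_b\rangle$ and put $\Lambda=\lceil\ln(2l^2)\rceil$. We may assume that $M_{aa}\le1$ for all $a$. Any $l$ indices with $M_{aa}\le1/l$ have value at most $l$. Split the other indices into $O(\log l)$ classes of the form $\theta/2<M_{aa}\le\theta$, with $\theta\le 1$ a power of two.

We run the procedure below on every class. By (2), some class contains a set $B$ with $|B|\le l$ and $M(B)=Rl$, where $R=\Omega(CT^\alpha\log^2l)$. Consider this class.

**Sampling.** Keep each index independently with probability $\theta$, and call the sample $Z$. Each of the following events fails with probability at most $1/8$.

1. $|Z|\le16T$.
2. $|B\cap Z|\le8\theta l$.
3. $M(B\cap Z)\ge\theta^2Rl/4$.
4. For all $i,j\ge1$ and every sum $u$ of $j$ vectors of the class, with repetitions allowed, at most $2\theta i+5j\Lambda$ of the $i$ indices with largest $\langle h_a,u\rangle$ belong to $Z$. Ties are broken in a fixed order.

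The first three follow from Markov's inequality. For the third, we use
$$\mathbb E\Big\|\sum_{a\in B\cap Z}h_a-\theta\sum_{a\in B}h_a\Big\|_2^2\le\theta^2l.$$
For the fourth, $\Pr[\mathrm{Bin}(i,\theta)\ge2\theta i+x]\le e^{-x}$, so the failure probability is at most $\sum_{j\ge1}e^{(j+1)\Lambda-5j\Lambda}<1/8$.

Assume all four events. Apply SP($\alpha$) on $Z$ with sparsity $\lfloor8\theta l\rfloor$, and then Lemma 4. We obtain $S\subseteq Z$ of size $s\le8\theta l$ and density $\mu=\Omega(\theta R/(T^\alpha\log l))$. For $C$ large enough, $\mu\ge3000\theta\Lambda$. Since $\mu\le\theta s$, we also have $s\ge3000\Lambda$.

**Compressing $S$.** Let $y=\sum_{a\in S}h_a$, so that $\|y\|_2^2=\mu s$. Let $j=\lfloor s/(180\Lambda)\rfloor$, and let $u$ be $s/j$ times the sum of $j$ independent uniform vectors of $S$. Then
$$\mathbb E\|u-y\|_2^2\le s^2\theta/j\le\mu s/4.$$
By conditional expectations we find such a $u$ with $\|u-y\|_2\le\|y\|_2/2$. Put $f_a=\langle h_a,u\rangle$. Then $\sum_{a\in S}f_a\ge\mu s/2$ and $\|u\|_2\le\frac32\sqrt{\mu s}$.

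Let $S_0$ consist of the $5j\Lambda\le s/36$ elements of $S$ with largest $f_a$. If $S_0$ has density above $\mu$, repeat this step with $S_0$ in place of $S$. Otherwise $\sum_{a\in S_0}f_a\le\sqrt{\mu s/36}\,\|u\|_2\le\mu s/4$, and so
$$\sum_{a\in S\setminus S_0}f_a\ge\mu s/4.$$

**Returning to the whole class.** Let $l'=\lceil s/(8\theta)\rceil\le l$. For $x>0$, let $n_x$ count the indices of the class with $f_a>x$. By event 4, the number of them in $S\setminus S_0$ is at most
$$\min(s,2\theta n_x)\le8\theta\min(l',n_x).$$
Let $S'$ maximize $\sum_{a\in S'}f_a$ among the subsets of the class of size at most $l'$. Integrating over $x$ gives $\sum_{a\in S'}f_a\ge\mu s/(32\theta)$. Therefore
$$M(S')\ge\frac{(\mu s/(32\theta))^2}{\|u\|_2^2}\ge\frac{\mu s}{2304\,\theta^2}>\frac s\theta\ge|S'|.\qquad∎$$

We use Lemma 5 for $H$. For the nonnegative matrix $K$ we use walks and common neighbourhoods, following the ideas of Bhaskara et al. (2010).

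**Lemma 6.** Let $p\in[1/l,1]$ be a power of two, and let $\nu\ge p$. Let $U$ be a set of at most $2l/p$ projects, each with $p_a\le p$. There is a randomized polynomial-time procedure that either returns an $l$-sparse vector supported on $U$ whose quotient for $Q$ exceeds $\nu$, or fails. It succeeds with probability at least $1/2$ unless every bundle $B\subseteq U$ has $Q(B)\le\tilde O(l^\beta)\,l\nu$.

*Proof.* Restrict all matrices to $U$. Put $d=2/p$ and $L=lp\ge1$, so that $dL=2l$.

To *try* a vector $z$, sort its coordinates by decreasing absolute value and cut it into at most $d$ blocks $z^1,z^2,\dots$ of $l$ coordinates. If a block has quotient above $\nu$, return it.

Let $M$ be $K/\nu$ or $H/\nu$. We try each vector to which (5) is applied below, together with its image by $M$. There are $O(|U|^2)$ such vectors, and they do not depend on $B$. Suppose that no try succeeds. Writing $[z]=\|z^1\|_2+\|z\|_1/\sqrt l$, we have
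$$\|(Mz)^1\|_2\le\sqrt{z^\top Mz}\le\sum_j\|z^j\|_2\le\min\{\sqrt d\,\|z\|_2,\ [z]\}.\tag{5}$$
For the first inequality, $y=(Mz)^1$ satisfies $\|y\|_2^2=y^\top Mz\le\|y\|_2\sqrt{z^\top Mz}$. The last one uses $\|z^{j+1}\|_2\le\|z^j\|_1/\sqrt l$. Taking $z=\mathbf 1$ gives $K(U)\le\nu d^2l$.

**The matrix $M=H/\nu$.** Let $R=\lceil l^\beta\rceil$. Apply (5) to an approximate top eigenvector, meaning a vector whose quotient is at least half the largest eigenvalue. This eigenvalue is then at most $2d$. If $p\ge1/R$, we get $M(B)\le4Rl$.

Otherwise, note that $\operatorname{tr}M^2\le p^4K(U)/\nu^2\le4pl$. The PSD matrix $M'=M^2(M+RI)^{-1}$ satisfies
$$M-RI\preceq M'\preceq M,\qquad\operatorname{tr}M'\le\frac{4pl}R\le\frac{4l}{R^2}\le4l^{\beta/\alpha}.$$
Run Lemma 5 on $M'$. With probability at least $1/2$ it finds a set of density above $\nu$ for $Q$, unless every bundle has $M(B)\le M'(B)+Rl=\tilde O(l^\beta)\,l$.

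**The matrix $M=K/\nu$.** We show that $M(B)=O(l^{7/6})$ for every bundle $B$.

By (5) with $z=\mathbf 1$, fewer than $l$ rows have a sum above $d$. Trying an approximate top eigenvector of their principal submatrix bounds its eigenvalues by 2. By (2), we may delete these projects.

Knapsack voting gives $\sum_b|\Gamma_{ab}|\le2lp$. Since $|\Gamma_{ab}|\le p$, every row sum of $M$ is also at most $2L$. The row sums are thus at most $D=\min(d,2L)\le2\sqrt l$. We are done if $p\ge l^{-1/6}$, so assume that $L\le l^{5/6}$.

By (5), $\|(Me_a)^1\|_2\le\sqrt{M_{aa}}\le\sqrt p$. Put $\kappa=\min(d,\sqrt L)$, so that $\kappa\le D$ and $\kappa^3\le2l$. Each column has fewer than $l$ entries above $\kappa/l$. Split $M=M_1+M_2+M_3$ according to the size of the entries:

| Matrix | Entries | Bound on row sums |
|---|---|---|
| $M_1$ | at most $\kappa/l$ | $D$ |
| $M_2$ | in $(\kappa/l,\ l^{-5/9}]$ | $\kappa$ |
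| $M_3$ | above $l^{-5/9}$ | $\min(d,pl^{5/9})\le\sqrt2\,l^{5/18}$ |

Let $P$ be one of these matrices, with row sums at most $D_P$. Let $\lambda$ be the largest eigenvalue of its principal submatrix on $B$. Let $x\ge0$ be a corresponding unit eigenvector, extended by zeros, so that $\|x\|_1\le\sqrt l$. It suffices to prove that $\lambda=O(l^{1/6})$.

Entrywise, $Px\ge\lambda x$ and $0\le P\le M$. For $z\ge0$, applying (5) to $z$ and to $Pz$ gives
$$\lambda\langle x,z\rangle\le\langle x,Pz\rangle\le[z],\qquad\lambda^2\langle x,z\rangle\le\langle x,P^2z\rangle\le[z]+\frac{D_P\|z\|_1}{\sqrt l}.\tag{6}$$

Now let $W$ be symmetric with entries in $[0,\tau]$. Put $g=x^\top Wx$, and suppose that $\|Wx\|_2^2\le\Delta$. Consider the vectors $z_{ab}=We_a\circ We_b$. Their sum with weights $x_ax_b$ is $Wx\circ Wx$, and $\|z_{ab}\|_2^2\le\tau^2\|z_{ab}\|_1$. The Cauchy–Schwarz inequality yields
$$\sum_{a,b} x_ax_b\langle x,z_{ab}\rangle\ge\frac{g^2}{\sqrt l},\qquad\sum_{a,b} x_ax_b\|z_{ab}\|_1\le\Delta,\qquad\sum_{a,b} x_ax_b\|z_{ab}\|_2\le\tau\sqrt{l\Delta}.$$
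Summing (6) with these weights, we obtain
$$\lambda g^2\le l\tau\sqrt\Delta+\Delta,\qquad\lambda^2g^2\le l\tau\sqrt\Delta+(1+D_P)\Delta.\tag{7}$$
To choose $\Delta$, we combine (6) with $\|Wx\|_2^2\le\sqrt l\max_a\langle x,W(We_a)\rangle$.

• *Case where $P=M_1$.* Take $W=P$, so that $g=\lambda$. We may take $\tau=\kappa/l$ and $\Delta=2D$. The first bound of (7) gives
$$\lambda^3\le\kappa\sqrt{2D}+2D\le\sqrt{2Ld}+2D\le6\sqrt l.$$

• *Case where $P=M_2$.* Take $W=P$, $\tau=l^{-5/9}$ and $\Delta=2\sqrt L$. The second bound of (7) gives
$$\lambda^4=O\big(l^{4/9}L^{1/4}+(1+\kappa)\sqrt L\big)=O(l^{2/3}),$$
since $4/9+5/24<2/3$ and $\kappa^2L\le2l\kappa=O(l^{4/3})$.

• *Case where $P=M_3$.* The columns of $P$ are $l$-sparse, so $\|(P^2e_a)^1\|_2\le[Pe_a]\le2\sqrt p$. Write $P^2=W+W'$, where $W'$ holds the entries above $\tau=2\sqrt{p/l}$. The columns of $W'$ are $l$-sparse, and $[W'e_a]\le4\sqrt p$. By (6), $\lambda\,x^\top W'x\le4\sqrt L$.

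Since $x^\top P^2x\ge\lambda^2$, either $\lambda^3\le8\sqrt L$ and we are done, or $g\ge\lambda^2/2$. In the latter case, $W\le P^2$ entrywise and $\|We_a\|_1\le D_P^2$. By the second part of (6), we may take
$$\Delta=2\sqrt L+D_P^2+D_P^3=O(l^{5/6}).$$
The first bound of (7) gives $\lambda^5/4\le2\sqrt{L\Delta}+\Delta=O(l^{5/6})$.

In each case $\lambda=O(l^{1/6})$. Adding the bounds for $H$ and $K$ completes the proof. ∎

### 4.3 Description of the algorithm

Given a set $X$ of at most $2l$ projects, we can find a bundle $B\subseteq X$ with $Q(B)=\Omega(\max_{S\subseteq X}Q(S))$. Indeed, since $Q$ is PSD, one of the two sets given by Fact 2 has such a value. Splitting it into two bundles loses at most a factor 4. We call this *solving* $X$.

For each power of two $p\in[1/l,1]$, let $U_p=\{a:p/2<p_a\le p\}$. Knapsack voting gives $|U_p|\le2l/p$. If $|U_p|<l$, solve $U_p$. Otherwise, do the following for $\nu=p,2p,4p,\dots$, up to the first value that is at least $l$.

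1. Start with $X=\emptyset$.
2. While $|X|<l$ and Lemma 6 returns a vector on $U_p\setminus X$, turn this vector into a set by Lemma 4 and add the set to $X$.
3. Solve $X$.

Return the best of the bundles found and the greedy bundle. Each call to Lemma 6 is repeated $O(\log l)$ times. Then, with probability at least $2/3$, the bound of that lemma holds whenever a call fails.

**Proposition 3.** Assume SP($\alpha$) with $\alpha\in[1/4,1/3]$. With unit costs, $k=2$ and knapsack voting, this algorithm has ratio $\tilde O(l^{\alpha/(1+2\alpha)})$.

*Proof.* Let ALG be the value returned. The linear term of any bundle is at most ALG. By (2), it suffices to bound $Q(B)$ for bundles $B$ contained in one set $U_p$, or disjoint from all of them.

In the latter case $Q(B)\le l\sum_{a\in B}p_a^2\le\sum_{a\in B}p_a=O(\mathrm{ALG})$. If $B\subseteq U_p$ and $|U_p|<l$, then $Q(B)=O(\mathrm{ALG})$ because $U_p$ was solved.

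Suppose now that $B\subseteq U_p$ and $|U_p|\ge l$. Let $\nu$ be the first value whose run ends with $|X|<l$. It exists, because $l$-sparse vectors have quotient at most $l/4$. We claim that $l\nu=O(\mathrm{ALG}\log l)$.

If $\nu=p$, the greedy bundle gives $\mathrm{ALG}\ge3lp/8$. Otherwise, the previous run collected disjoint sets $S_i$ of total size at least $l$, each of density $\Omega(\nu/\log l)$. Keeping each with probability $1/2$ gives a union of expected value at least $\frac14\sum_iQ(S_i)$. Step 3 of that run proves the claim.

For the set $X$ of the run with value $\nu$, we conclude that
$$Q(B)\le2Q(B\cap X)+2Q(B\setminus X)\le O(\mathrm{ALG})+\tilde O(l^\beta)\,l\nu=\tilde O(l^\beta)\,\mathrm{ALG}.\qquad∎$$

Call the *exponent* of a problem the infimum of the $\gamma$ for which it has an algorithm of ratio $O(l^\gamma)$. Fact 1 and Propositions 1 to 3 give the following.

**Corollary 1.** Consider PB-Max-$\sum$-$u_M$ with unit costs.

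- For knapsack voting and $k=2$, the exponent is at most $1/5$. It is at least $1/8$ under PC, and at least $1/6$ under PSV.
- Under PSV, this exponent is exactly $1/6$ if SP($\alpha$) holds for every $\alpha>1/4$.
- For knapsack voting and fixed $k\ge3$, the exponent is at least $1/4$ under PSV.
- For approval voting and $k=2$, the exponent is exactly $1/2$ under PC.

## 5 Conclusion and future works

Under either conjecture, no efficient rule can guarantee on all instances the near-optimality that Durand and Pascual observe on real ones. A polynomial loss appears already with unit costs and pairwise interactions. Our bounds also give a computational reason for two of their modelling choices. With unit costs, knapsack ballots admit a strictly better exponent than approval ballots when $k=2$ (under PC). With knapsack ballots, pairs admit a strictly better exponent than triples (under PSV).

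We have not closed the gap between $1/6$ and $1/5$. By Proposition 3, any improvement on the exponent $1/3$ for Sparse PCA narrows it. It also remains open whether a polynomial lower bound for fixed $k$ follows from $\mathrm P\ne\mathrm{NP}$, and which ratios can be reached with arbitrary costs.
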